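# A Sharp Trade-off between Real-Space Mutual Information and Interaction Range for Linear Block Transformations of the Massive Free Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real-space mutual information (RSMI) between a block variable and its distant environment has been proposed as a variational principle for the renormalization group, in the expectation that retaining more of it shortens the range of the renormalized Hamiltonian. We prove the reverse near the optimum for the Gaussian free field on $\mathbb Z^d$, $d\ge2$, with blocks of side $b$, a buffer of width proportional to $b$, and mass $m/b$ for fixed $m>0$. Fix $k$, and consider linear block rules with $k$ components, Gaussian noise allowed. Once $\delta+1/b$ is small, every such rule within $\delta$ of their maximal RSMI generates interactions of range at least $c(\delta+1/b)^{-1/2}$ blocks. This is sharp up to a constant. The maximizers have range of order $\sqrt b$, the largest order possible for a linear rule, although they retain a fraction $1-O(1/k)$ of the information in the block about its environment. The lower bound also holds for $m=0$ if $d\ge3$. For $m>0$ we also determine the best spin-flip symmetric rule with one Ising spin per block, and show that its couplings beyond any fixed distance diverge in total strength as $b\to\infty$.

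## I. Introduction

A real-space renormalization group (RG) transformation is useful only if the Hamiltonian it produces stays local. Familiar block-spin rules can fail this test so badly that no renormalized Hamiltonian exists [1]. The free field is the standard case in which everything works: block averaging gives exponentially decaying couplings [2,3], and a suitable amount of noise shortens their range further [2,4].

Koch-Janusz and Ringel [5] proposed to select the rule by information theory. The block variable should maximize the real-space mutual information (RSMI) it shares with the system outside a buffer around the block. Lenggenhager, Gökmen, Ringel, Huber and Koch-Janusz [6] connected this principle to locality. They proved a factorization property for rules that retain *all* of the RSMI, and deduced, under further assumptions, that such rules do not increase the range of interactions. With a prescribed number and type of block variables this is usually impossible. On the evidence of Ising chains they proposed that the maximizer is then still the best available rule, and they left open a proof that the range decreases with the information retained.

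Later work related the optimal rules to the most relevant operators [7], and studied Gaussian compression as an RG scheme [8]. Optimal filters concentrated on the boundary of the block were observed numerically in Refs. [5,9]. Closest to our question, Bertoni and Renes [10] bounded a conditional mutual information by the loss of short-range information, and asked how far the RSMI criterion suppresses long-range couplings.

Here we show that the locality result of Ref. [6] does not extend to constrained optima, even for the free field. For linear rules with any fixed number of components, approaching the maximal RSMI *forces* a long range, and in the massive case we determine the trade-off up to constants. No coupling has to be tuned. The cause is the boundary filter itself: neighbouring blocks measure almost the same field along their common face, so the alternating sum of the block variables almost vanishes. The renormalized Hamiltonian enforces this constraint by a staggered Coulomb-like interaction.

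Section II fixes the setting, and Sec. III states the trade-off. Section IV solves the chain exactly, Sec. V treats Ising block spins, and Sec. VI discusses the scope of the results. The proofs are in the appendices.

## II. The RSMI problem for the free field

Fix $d\ge2$, $\beta>0$ and $m\ge0$, with $m>0$ if $d=2$. The field $\phi$ on $\mathbb Z^d$ has Hamiltonian $\frac12\mathcal D(\phi)$, where

$$\mathcal D(u)=\langle u,Au\rangle=\sum_{\langle y,y'\rangle}|u(y)-u(y')|^2+\mu^2\sum_y|u(y)|^2,\qquad \mu=\frac mb .\tag{1}$$

Thus $\phi$ is centred Gaussian with covariance $A^{-1}$, and $m$ is the mass in block units. The block is $\mathcal V=\{1,\dots,b\}^d$. The block and its buffer form the cube $\mathcal V^+$ of sites within sup-distance $\beta b$ of $\mathcal V$, and the environment is $\mathcal E=\mathbb Z^d\setminus\mathcal V^+$.

Constants $c,C>0$ may depend on $d,m,\beta$ and, unless stated otherwise, on the number $k$ of components. They never depend on $b$ or on the rule. We always take $b$ larger than such a constant.

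Write $\phi(f)=\sum_yf(y)\phi_y$. A *linear rule* assigns to the block the variables

$$\mathcal H=(h^1,\dots,h^k),\qquad h^a=\phi(f^a)+\zeta^a .$$

The filters $f^a$ are supported in $\mathcal V$, and $\zeta$ is centred Gaussian noise, independent of $\phi$ and possibly zero. The covariance of $\mathcal H$ is assumed nonsingular and normalized to the identity. Some restriction on the type of rule is necessary, since one unrestricted real variable could encode the whole block.

Give Gaussian variables the covariance inner product. The conditional expectations $P_{\mathcal V}$ and $P_{\mathcal E}$ are then orthogonal projections. Let $\rho_1^2\ge\rho_2^2\ge\cdots$ be the eigenvalues of $T=P_{\mathcal V}P_{\mathcal E}P_{\mathcal V}$ on the variables of the block, and let $\psi_j=\phi(f_j)$ be orthonormal eigenvectors. These are the canonical variates, as in the Gaussian information bottleneck [11]. Set $T=0$ on the noise. The RSMI of a linear rule is

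$$I(\mathcal H:\mathcal E)=-\tfrac12\sum_{j\le k}\log(1-\sigma_j^2),\tag{2}$$

where the $\sigma_j^2$ are the ordered eigenvalues of $T$ compressed to the span of $\mathcal H$. By interlacing, $\sigma_j\le\rho_j$. The maximum $I_k$ is therefore attained by $(\psi_1,\dots,\psi_k)$. We call

$$\delta=I_k-I(\mathcal H:\mathcal E)$$

the *deficit* of the rule.

Applying the rule to every block $\mathcal V+bx$, with independent noises, gives a stationary Gaussian field $(h_x)_{x\in\mathbb Z^d}$. Let $G(p)$ be its $k\times k$ spectral density. The renormalized Hamiltonian is

$$\tfrac12\sum_{x,x'}h_x\cdot K_{x'-x}h_{x'},\qquad K(p)=\sum_xK_xe^{ip\cdot x}=G(p)^{-1}.$$

Its *range*, measured in blocks, is

$$\xi=\inf\Big\{t>0:\ \sup_x\|K_x\|\,e^{|x|_\infty/t}<\infty\Big\}\in[0,\infty].$$

## III. Optimality: the information and the range

Our main result is the following lower bound (proof in Appendix C).

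**Proposition 1.** *In the setting of Sec. II, for every $k\ge1$ there are $c,\varepsilon_0>0$ such that every $k$-component linear rule with $\delta+1/b\le\varepsilon_0$ satisfies*

$$\xi\ \ge\ \frac{c}{\sqrt{\delta+1/b}} .\tag{3}$$

*Moreover, along any sequence of such rules with $\delta+1/b\to0$, and for every fixed $\ell$,*

$$\sum_{|x|_\infty\le\ell}\|K_x\|\Big/\sum_x\|K_x\|\ \longrightarrow\ 0 .\tag{4}$$

By Eq. (4), the distant couplings carry asymptotically all of the total coupling strength. In the massive case there are matching upper bounds (proof in Appendix C).

**Proposition 2.** *Let $m>0$.*

*(a) Every linear rule has $\xi\le C\sqrt b$.*

*(b) For $0<s\le1$, the rule $h^a=\sqrt{1-s}\,\psi_a+\sqrt s\,\zeta^a$, $a\le k$, with independent standard Gaussians $\zeta^a$, has $\delta\le Cs$ and $\xi\le C/\sqrt s$.*

*(c) The plain block average has $\xi\le C$.*

Part (c) is the classical locality of block averaging [2,3], included for comparison. Parts (a) and (b), together with Proposition 1, give:

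**Corollary 1.** *Let $m>0$ and fix $k$. For small $\delta+1/b$, the least range among $k$-component linear rules with deficit at most $\delta$ is of exact order $(\delta+1/b)^{-1/2}$. In particular, every RSMI maximizer has the longest range of any linear rule, up to a constant factor.*

One might hope that the effect disappears when $k$ is large enough to capture nearly all of the information. Lemma 1 in Appendix A shows that it does not.

**Corollary 2.** *With $C$ independent of $k$ and $b$, one has $I_k\ge(1-C/k)\,I(\mathcal V:\mathcal E)$. Hence for every $\gamma>0$ there is a $k$ whose maximizers retain at least the fraction $1-\gamma$ of $I(\mathcal V:\mathcal E)$ for all large $b$, while their range tends to infinity with $b$.*

So no bound on the range in terms of the information lost, uniform in the block size, extends the result of Ref. [6] beyond exactly zero loss.

For one component we can describe the interaction. Put $\boldsymbol\pi=(\pi,\dots,\pi)$ and $\omega(p)=\sum_j(1+\cos p_j)$.

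**Corollary 3.** *For the maximizer $h=\psi_1$, and for $p\in[-\pi,\pi]^d$ with $|p|\ge1$,*

$$\frac{c}{\omega(p)+1/b}\le K(p)\le\frac{C}{\omega(p)+1/b}.\tag{5}$$

*If $d=2$, then $K_x/K_0\to(-1)^{x_1+x_2}$ for every $x$ as $b\to\infty$.*

Equation (5) compares $K$ with a staggered Coulomb potential screened only at distance $\sqrt b$. In two dimensions the magnitude of the ratio of next-nearest to nearest-neighbour couplings, called "rangeness" in Ref. [6], tends to one.

The mechanism has three parts.

1. By the Markov property, the leading filter $f_1$ lives on the boundary of the block. By Perron–Frobenius, it takes equal values on opposite faces.
2. In the alternating sum over blocks, the contributions of adjacent faces therefore pair into lattice gradients. This gives $G(\boldsymbol\pi)$ an eigenvalue of order at most $\delta+1/b$.
3. The cancellation is confined to special momenta. Unique continuation shows that no combination of leading filters cancels where $\sin p_1\ne0$. The resulting narrow peak of $K(p)$ forces a long range.

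## IV. Soluble example: the Gaussian chain

For $d=1$ and $m>0$ everything is explicit. The covariance is proportional to $e^{-\theta|y-y'|}$, where $2(\cosh\theta-1)=\mu^2$. Decimation gives a Markov chain, hence a nearest-neighbour Hamiltonian.

The operator $T$ acts on the two end variables as a positive, reflection-symmetric $2\times2$ matrix. The one-component maximizer is therefore $h\propto\phi_1+\phi_b$. Its correlation at distance $x\ne0$ is $\alpha e^{-b\theta|x|}$, with $\alpha=(1+e^{(b-1)\theta})/2$. Summing the geometric series gives

$$G(p)=1-\alpha+\frac{\alpha\sinh b\theta}{\cosh b\theta-\cos p}=(\alpha-1)\,\frac{\cosh(1/\xi)+\cos p}{\cosh b\theta-\cos p},$$

where

$$\cosh\frac1\xi=\frac{\sinh\big((b+1)\theta/2\big)}{\sinh\big((b-1)\theta/2\big)} .$$

Thus $K_x\propto(-1)^xe^{-|x|/\xi}$ for $x\ne0$, and

$$\xi\sim\sqrt{\frac{b\,\tanh(m/2)}{2m}}\qquad(b\to\infty).$$

An exactly nearest-neighbour rule with the same number and type of variables is available, and the RSMI principle rejects it.

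For the Ising chain, Ref. [6] found that the principle selects decimation, because the three values of a sum of two spins cannot be stored in one spin. A real block variable has no such mismatch.

## V. The type of the coarse-grained variables

The rules of Refs. [5,6] produce Ising spins. A *symmetric spin rule* is any conditional probability $P(h|\phi_{\mathcal V})$, $h=\pm1$, with $P(h|\phi_{\mathcal V})=P(-h|-\phi_{\mathcal V})$. It may be nonlinear and stochastic.

Suppose the law of the block spins is a Gibbs measure for a translation-invariant Hamiltonian $\sum_SJ_S(h_S)$, summed over finite sets $S$, with $\sum_{S\ni0}\|J_S\|_\infty<\infty$. We measure the couplings beyond distance $\ell$ by

$$J_{>\ell}=\inf\sum_{S\ni0,\ \operatorname{diam}S>\ell}\|J_S\|_\infty ,$$

where the infimum is over all such Hamiltonians. If there is none, we set $J_{>\ell}=\infty$. The following holds (proof in Appendix D).

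**Proposition 3.** *Let $d\ge2$ and $m>0$.*

*(a) Among symmetric spin rules, the RSMI is maximized by $h=\pm\operatorname{sgn}\psi_1$, and, up to null sets, by no other rule.*

*(b) For this rule, $J_{>\ell}\ge c\log b-C_\ell$ for every $\ell$.*

*(c) Along any sequence of symmetric spin rules with $b\to\infty$ and RSMI within $o(1)$ of the maximum, $J_{>\ell}\to\infty$ for every $\ell$.*

The maximizer is the large-weight limit of the Boltzmann-machine ansatz of Refs. [5,6], with weights $f_1$. A more expressive symmetric ansatz would therefore not remove the long-range couplings.

## VI. Conclusions and Outlook

For the massive free field and a fixed number of linear block variables, locality and information compete near the optimum. A range $\xi$, with $1\ll\xi\ll\sqrt b$, costs a deficit of order $\xi^{-2}$. Adding noise to the maximizer pays this price at the optimal rate. In this model the noise of Refs. [2,4] should be kept, although the RSMI objective always rewards removing it.

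Our results concern one RG step with a large block, with $k$ held fixed. They are consistent with the perfect-capture result of Ref. [6], and with the use of RSMI to identify relevant operators [7,9]. They bound the couplings themselves, so they also do not conflict with entropic estimates such as that of Ref. [10].

The boundary filters observed for the critical Ising model [5,9] suggest that the same mechanism may operate there. We have not proved this. The dependence of the constant in Eq. (3) on $k$ also remains open.

## Appendix A: The canonical variates

Write $\|f\|^2=\langle f,A^{-1}f\rangle$ for the variance of $\phi(f)$, and $|f|_S^2=\sum_{y\in S}|f(y)|^2$. Then $|\langle f,w\rangle|\le\|f\|\,\mathcal D(w)^{1/2}$. Let $\partial\mathcal V$ be the set of sites of $\mathcal V$ with a neighbour outside, and let $R_j$ be the reflection $y_j\mapsto b+1-y_j$. A *cutoff* is a function $\chi:\mathbb Z^d\to[0,1]$, supported in a cube of side $O(b)$, with first differences $O(b^{-1})$ and second differences $O(b^{-2})$.

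We use two standard inequalities. If $w=A^{-1}f$ with $f$ finitely supported, and $Q$ is a cube of side $O(b)$, then

$$b^{-2}|w|_Q^2\le C\,\mathcal D(w).\tag{A1}$$

For $m>0$ this is immediate. For $m=0$ and $d\ge3$ it follows from the Hölder and Sobolev inequalities. Next, summation along lattice lines gives, for every $w$,

$$|w|_{\partial\mathcal V}^2\le C\Big(b\sum_{\text{bonds in }\mathcal V}|\nabla w|^2+b^{-1}|w|_{\mathcal V}^2\Big).\tag{A2}$$

For real $g$ with finite support in $\mathcal E$, define $f,U,u$ by

$$\phi(f)=P_{\mathcal V}\phi(g),\qquad U=A^{-1}g,\qquad u=A^{-1}(g-f).$$

Since $\phi(g-f)$ is orthogonal to the variables of the block,

$$\begin{gathered}u=0\ \text{on }\mathcal V,\qquad AU=0\ \text{and}\ Au=-f\ \text{on }\mathcal V^+,\\ \mathcal D(U)=\|g\|^2,\qquad \mathcal D(u)=\|g\|^2-\|f\|^2,\qquad \langle f,U\rangle=\|f\|^2 .\end{gathered}\tag{A3}$$

The $\rho_j$ are the singular values of the map $g\mapsto f$. For $r>0$, let $\mathcal S_r$ be the span of the $\psi_j$ with $\rho_j\ge r$. Every $\phi(f)\in\mathcal S_r$ arises from some $g$ with $\|g\|\le\|f\|/r$, namely from $\phi(g)=P_{\mathcal E}T^{-1}\phi(f)$. This $g$ has finite support by the Markov property.

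Let $\mathcal V'$ be the cube of sites within $\beta b/2$ of $\mathcal V$. Take a cutoff $\chi$ equal to 1 on $\mathcal V$ and supported in the interior of $\mathcal V'$. Since $\chi AU=0$, the product rule and (A1) give $|A(\chi U)|_{\mathcal V'}\le C\|g\|/b$. Hence

$$\|f\|^2=\langle f,\chi U\rangle=-\langle u,A(\chi U)\rangle\le C\|g\|\,b^{-1}|u|_{\mathcal V'} .\tag{A4}$$

**Lemma 1.** *For fixed $k$, $\rho_k\ge c$. With constants independent of $k$, $\rho_1\le1-c$ and $\rho_j\le C/j$ for all $j$.*

*Proof.* For $0\le j<k$ put $U_j(y)=e^{\theta_jy_1}\cos\big(\pi j(y_2-\frac12)/b\big)$, with $\theta_j\ge0$ chosen so that $AU_j=0$. Then $\theta_j\le C/b$. Let $U=\chi\sum_ja_jU_j$, where the cutoff $\chi$ equals 1 on $\mathcal V^+$ and its neighbours. The function $g=AU$ is supported in $\mathcal E$, and $\|g\|^2=\mathcal D(U)\le Cb^{d-2}|a|^2$. On $\mathcal V$ we have $A^{-1}f=U$. So (A1) and orthogonality of the cosines give $\|f\|^2\ge cb^{d-2}|a|^2$. The min–max principle yields $\rho_k\ge c$.

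Next choose $g$ with $\|g\|=1$ and $\|f\|=\rho_1$. Equations (A1), (A3) and (A4) give $\rho_1^2\le C(1-\rho_1^2)^{1/2}$, so $\rho_1\le1-c$.

For the decay we iterate the Caccioppoli inequality, as in Ref. [12]. Choose cubes $\mathcal V^+=Q_0\supset\dots\supset Q_{d+1}=\mathcal V$ with gaps at least $cb$. Take cutoffs $\chi_i$ equal to 1 on $Q_{i+1}$ and supported in the interior of $Q_i$. Put $N_i=b^{-2}|U|_{Q_i}^2$. Since $\chi_iAU=0$,

$$\mathcal D(\chi_iU)=\sum_{\langle y,y'\rangle}U(y)U(y')\big(\chi_i(y)-\chi_i(y')\big)^2\le CN_i .$$

Cut each of $Q_1,\dots,Q_d$ into at most $n^d$ boxes of diameter at most $Cb/n$, and require $U$ to have mean zero on each box. These are at most $dn^d$ linear conditions on $g$. Under them, the Poincaré inequality gives $N_{i+1}\le Cn^{-2}N_i$ for $i<d$. Since $\|f\|^2=\langle f,\chi_dU\rangle$, we obtain

$$\|f\|^2\le\mathcal D(\chi_dU)\le CN_d\le Cn^{-2d}\|g\|^2 .$$

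Thus $\rho_{dn^d+1}\le Cn^{-d}$ for every $n\ge1$. ∎

Corollary 2 follows from this and Proposition 1, because $I(\mathcal V:\mathcal E)-I_k\le C\sum_{j>k}\rho_j^2$ and $I(\mathcal V:\mathcal E)\ge\rho_1^2/2$.

**Lemma 2.** *Every $f_j$ with $\rho_j>0$ is supported on $\partial\mathcal V$. The filter $f_1$ is invariant under all symmetries of the cube, and $\rho_2^2\le(1-c)\rho_1^2$.*

*Proof.* Let $H_S(y,\cdot)$ be the hitting distribution on $S$ of the random walk with generator $-A$, which is killed at rate $\mu^2$. The Markov property gives $P_S\phi_y=\sum_zH_S(y,z)\phi_z$. Hence, for $v\in\mathcal V$,

$$T\phi_v=\sum_{z\in\partial\mathcal V}M(v,z)\phi_z,\qquad M=H_{\mathcal E}H_{\mathcal V}.$$

This proves the first claim. The restriction of $M$ to $\partial\mathcal V$ is strictly positive. By Perron–Frobenius, $\rho_1^2$ is simple and $f_1$ has constant sign on $\partial\mathcal V$. So $f_1$ is invariant under the symmetries.

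We use the discrete Harnack inequality [13]: if $O$ is open and connected and $O'\subset O$ is compact, then nonnegative lattice harmonic functions on $bO$ have comparable values on $bO'$, uniformly in large $b$. It also applies to nonnegative solutions of $Aw=0$. Indeed, if $2(1-\cos\nu)=\mu^2$, then $w(y)\cos(\nu t)$ is harmonic in $d+1$ dimensions and nonnegative for $|t|\le cb$.

Since $AM(\cdot,z)=0$ on $\mathcal V^+$, there is a constant $\alpha>0$ with $M(v,z)\ge\alpha M(v',z)$ for all $v,v'\in\mathcal V$. The right Perron vector $w$ then also satisfies $w(v)\ge\alpha w(v')$. So every row of the stochastic matrix $M(v,z)w(z)/(\rho_1^2w(v))$ dominates $\alpha^2$ times every other row. This matrix contracts oscillations by the factor $1-\alpha^2$, which gives $\rho_2^2\le(1-\alpha^2)\rho_1^2$. ∎

The next lemma is a lattice Rellich estimate, proved by Nirenberg's method of difference quotients.

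**Lemma 3.** $|f_1|_{\partial\mathcal V}^2\le C/b$.

*Proof.* Use (A3) with $f=f_1$ and $\|g\|\le C$. Put $u'(y)=u(y-e_1)$ and $v=u-u'$. Then $\sum v^2\le\mathcal D(u)\le C$, and $v$ vanishes on $\mathcal V$ outside the face $y_1=1$.

Let $F=\{y\in\mathcal V:y_1=b\}$. Choose a cutoff $\chi$ equal to 1 on $F\cup(F+e_1)$, and equal to 0 on $\mathcal E$ and on the face $y_1=1$. Then $\chi v$ vanishes on $\mathcal V\cup\mathcal E$. With bars denoting averages over the two ends of a bond,

$$0=\langle Au,\chi v\rangle=\sum\bar\chi\,\nabla u\nabla v+\sum\bar v\,\nabla\chi\nabla u+\mu^2\sum\chi uv .$$

The middle sum is $O(1/b)$. In the other two, insert

$$2\nabla u\nabla v=|\nabla v|^2+|\nabla u|^2-|\nabla u'|^2,\qquad 2uv=v^2+u^2-u'^2 .$$

Shifting the summation variable moves the differences of squares onto $\chi$, so they contribute $O(\mathcal D(u)/b)$. Therefore $\sum\bar\chi|\nabla v|^2\le C/b$.

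On a bond $(y,y+e_1)$ with $y\in F$ we have $\nabla v=u(y+e_1)$. Hence $|u|_{F+e_1}^2\le C/b$, and the same holds outside every other face. Finally, (A3) gives $f(y)=\sum_{y'\sim y}u(y')$ for $y\in\mathcal V$. ∎

The last lemma says that a single face detects every combination of leading filters. Let $\mathcal T$ be the set of real functions on $F$ that vanish on the rim of $F$ and change by at most $1/b$ between neighbours.

**Lemma 4.** *For every $r>0$ there is $c_r>0$ such that, for all large $b$ and all $\phi(f)\in\mathcal S_r$,*

$$\sup_{\tau\in\mathcal T}\Big|\sum_F\tau f\Big|\ge c_r\,b^{d/2-1}\|f\| .$$

*Proof.* Otherwise there is a sequence with $b\to\infty$ and $\|f\|=1$ along which the left side is $o(b^{d/2-1})$. Take $g$ and $u$ as in (A3), with $\|g\|\le1/r$, and set $\tilde u(x)=b^{d/2-1}u(\lceil bx\rceil)$ for $x\in\mathbb R^d$.

By (A1), these functions are bounded in $L^2_{\rm loc}$. Since $\mathcal D(u)\le r^{-2}$, translation by $z$ changes them by $O(|z|+1/b)$ in $L^2$. By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2_{\rm loc}$. Its limit $u_\infty$ vanishes on $Q=(0,1)^d$.

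Let $O$ be the open set obtained from $(-\beta,1+\beta)^d$ by removing all of $\partial Q$ except the open face $x_1=1$. It is connected, because $d\ge2$. For $\vartheta\in C_c^\infty(O)$ put $\vartheta_b(y)=\vartheta(y/b)$. For large $b$, the restriction of $\vartheta_b$ to $\partial\mathcal V$ is supported on $F$ and is a bounded multiple of an element of $\mathcal T$. Hence

$$\int u_\infty(-\Delta+m^2)\vartheta=\lim b^{1-d/2}\langle u,A\vartheta_b\rangle=-\lim b^{1-d/2}\langle f,\vartheta_b\rangle=0 .$$

Thus $u_\infty$ solves $(-\Delta+m^2)u_\infty=0$ in $O$, and is real-analytic there. As it vanishes on $Q$, it vanishes on all of $O$. Consequently $b^{-1}|u|_{\mathcal V'}\to0$, which contradicts (A4). ∎

Taking real and imaginary parts extends Lemma 4 to complex $f$.

## Appendix B: The renormalized spectral density

For $p\in[-\pi,\pi]^d\setminus\{0\}$, consider functions with $u(y+bx)=e^{ip\cdot x}u(y)$. Their energy per block is

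$$\mathcal D_p(u)=\sum_{y\in\mathcal V}\Big(\sum_j|u(y+e_j)-u(y)|^2+\mu^2|u(y)|^2\Big)\ge c\,\frac{m^2+|p|^2}{b^2}\,|u|_{\mathcal V}^2 .\tag{B1}$$

The inequality follows by expansion in plane waves. By the Bloch decomposition of $A$, a complex block variable $\eta=\phi(f)+\zeta$ has spectral density

$$G_p(\eta)=\sup_{u\ne0}\frac{|\langle u,f\rangle|^2}{\mathcal D_p(u)}+\mathbb E|\zeta|^2 .\tag{B2}$$

This is a positive Hermitian form in $\eta$, and $a^*G(p)a=G_p(a\cdot h)$ for $a\in\mathbb C^k$. We write $\|\eta\|^2=\mathbb E|\eta|^2$.

**Lemma 5.**

*(a) For every $\eta$,* $\ c\,b^{-1}\|\eta\|^2\le G_p(\eta)\le C\|\eta\|^2/(m^2+|p|^2)$.

*(b) For $|p|\ge1$,* $\ G_p(\psi_1)\le C(\omega(p)+1/b)$.

*(c) For fixed $r>0$, large $b$ and complex $\eta\in\mathcal S_r$,* $\ G_p(\eta)\ge c_r\sin^2(p_1)\|\eta\|^2$. *Also* $G_p(\psi_1)\ge c\,\omega(p)$.

*(d) There is a constant $\kappa_0\in(0,1]$ with the following property. Fix real $p_2,\dots,p_d$, and suppose that $m>0$ or $p_2=\pi$. Then, for every linear rule, $G$ extends holomorphically in $p_1$ to $|\operatorname{Im}p_1|\le\kappa_0$, with $\|G\|\le C$ there.*

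*Proof.* (a) The noise term satisfies both bounds, so let $\zeta=0$. Take a cutoff $\chi$ equal to 1 on $\mathcal V$. Then

$$|\langle u,f\rangle|^2\le\|f\|^2\mathcal D(\chi u)\le C\|f\|^2\big(\mathcal D_p(u)+b^{-2}|u|_{\mathcal V}^2\big),$$

and (B1) gives the upper bound. For the lower bound, let $u$ agree with $A^{-1}f$ on $\mathcal V$. Then $\langle u,f\rangle=\|f\|^2$, while (A1) and (A2) give $\mathcal D_p(u)\le\|f\|^2+C|u|_{\partial\mathcal V}^2\le Cb\|f\|^2$.

(b) Let $n(y)$ be the number of faces of $\mathcal V$ that contain $y$. By Lemma 2,

$$\sum_yf_1(y)u(y)=\sum_j\ \sum_{y\in\mathcal V:\,y_j=b}\frac{f_1(y)}{n(y)}\big[u(y)+u(R_jy)\big].$$

For $y_j=b$ we have $u(y+e_j)=e^{ip_j}u(R_jy)$. The bracket therefore equals

$$\big[u(y)-u(y+e_j)\big]+(1+e^{ip_j})\,u(R_jy).$$

Lemma 3 and the Cauchy–Schwarz inequality give

$$|\langle u,f_1\rangle|^2\le Cb^{-1}\big(\mathcal D_p(u)+\omega(p)\,|u|_{\partial\mathcal V}^2\big).$$

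For $|p|\ge1$, Eqs. (A2) and (B1) give $|u|_{\partial\mathcal V}^2\le Cb\,\mathcal D_p(u)$. Insert both bounds in (B2).

(c) For $\tau\in\mathcal T$, take $u(y)=s(y_1)\,\tau(b,y_2,\dots,y_d)$ on $\mathcal V$, where $s$ is affine with $s(1)=e^{-ip_1}$ and $s(b)=1$. The bonds between blocks carry no energy, so $\mathcal D_p(u)\le Cb^{d-2}$. Since $f$ is supported on $\partial\mathcal V$,

$$\langle u,f\rangle=\sum_F\tau\tilde f,\qquad \tilde f=f+e^{ip_1}f\circ R_1 .$$

The reflection $R_1$ is an isometric involution commuting with $T$. Hence $\phi(\tilde f)\in\mathcal S_r$, and

$$\|\tilde f\|\ge\min_\pm|1\pm e^{ip_1}|\,\|f\|\ge|\sin p_1|\,\|f\| .$$

Lemma 4 gives $G_p(\eta)\ge c_r\|\tilde f\|^2$, which proves the first claim. For $f=f_1$ we have $\|\tilde f\|^2=2(1+\cos p_1)$, and the same argument applies in every direction.

(d) Write $G=\sum_nG_ne^{inp_1}$, and expand the filters in transverse plane waves. This decomposes $A$ into the precision operators of independent Gauss–Markov chains along the first axis. A chain with transverse Laplace eigenvalue $\lambda$ has one-step correlation $e^{-\theta}$, where $2(\cosh\theta-1)=\mu^2+\lambda$. Under either hypothesis $\mu^2+\lambda\ge c/b^2$, so $b\theta\ge c$.

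By the Markov property, linear functionals of such a chain on intervals at distance $s$ have correlation at most $e^{-\theta s}$. Summing over the chains with the Cauchy–Schwarz inequality gives $\|G_n\|\le e^{-c(|n|-1)}\|G_0\|$ for $n\ne0$. Finally, $\|G_0\|\le C$ by (a). ∎

*Proof of Corollary 3.* Parts (a)–(c) give Eq. (5). They also give $0\le K(p)\le C/\omega(p)$ for all $p\ne0$. For $d=2$, Eq. (5) implies $\int K\ge c\log b$. Hence the probability measures $K(p)\,dp/\int K$ on the torus converge to the point mass at $\boldsymbol\pi$. Their Fourier coefficients are $K_x/K_0$. ∎

## Appendix C: Bounds on the range

*Proof of Proposition 1.* Put $\varepsilon=\delta+1/b$, and let $W$ be the span of $\mathcal H$.

**Step 1: nearly optimal rules lie close to the leading variates.** The function $-\frac12\log(1-s)$ has derivative at least $\frac12$. So Eq. (2) gives

$$\sum_{j\le k}(\rho_j^2-\sigma_j^2)\le2\delta,\tag{C1}$$

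and every term is nonnegative. In particular, some unit $\eta_0\in W$ has $\langle\eta_0,T\eta_0\rangle\ge\rho_1^2-2\delta$. Lemmas 1 and 2 give $\rho_1^2-\rho_2^2\ge c$. After a choice of sign, therefore,

$$\|\eta_0-\psi_1\|^2\le C\delta .\tag{C2}$$

Extend the $\psi_j$ by an orthonormal basis of the noise, with $\rho_j=0$. Let $a_j\in[0,1]$ be the squared length of the projection of $\psi_j$ on $W$. Then $\sum a_j=k$ and $\sum\sigma_j^2=\sum a_j\rho_j^2$. Hence (C1) implies

$$\sum_{j>k}(\rho_k^2-\rho_j^2)\,a_j\le2\delta .$$

By Lemma 1, fix a constant $r>0$ with $\rho_k\ge2r$. Then $\sum_{\rho_j<r}a_j\le C\delta$. So every complex unit vector in $W$ lies within $C\sqrt\delta$ of $\mathcal S_r$.

**Step 2: the spectral density has a narrow dip.** Apply the triangle inequality for $G_p^{1/2}$ and Lemma 5(a)–(c). For small $\varepsilon$ and every complex unit $\eta\in W$,

$$G_{\boldsymbol\pi}(\eta_0)\le C\varepsilon,\qquad G_p(\eta)^{1/2}\ge c\,|\sin p_1|-\frac{C\sqrt\delta}{|p|} .\tag{C3}$$

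As $\varepsilon\to0$, the first bound gives $\sup_p\|K(p)\|\to\infty$. The second keeps $\|K(p)\|$ bounded at every fixed $p$ with $\sin p_1\ne0$. By dominated convergence, $\|K_x\|/\sup_p\|K(p)\|\to0$ for each $x$. Since $\sup_p\|K(p)\|\le\sum_x\|K_x\|$, this proves Eq. (4).

**Step 3: comparison of determinants.** Put $g(q)=G(\pi+q,\pi,\dots,\pi)$ and $D(q)=\det g(q)$. By Lemma 5(d), both are holomorphic and uniformly bounded for $|q|\le\kappa_0$. By (C3), there is a constant $L$ such that, in the order of Hermitian matrices,

$$g(t)\ge ct^2\qquad\text{for }L\sqrt\varepsilon\le t\le\kappa_0/4 .\tag{C4}$$

For these $t$, Cauchy's estimate gives $\|g(0)-2g(t)+g(2t)\|\le Ct^2$. Since $g(2t)\ge0$, it follows that

$$g(0)\le2g(t)+Ct^2\le Cg(t).$$

Thus all eigenvalues of $g(t)^{-1/2}g(0)g(t)^{-1/2}$ are at most $C$. By (C3) and (C4), the least of them is at most $C\varepsilon/t^2$. Hence

$$0<\frac{D(0)}{D(t)}\le\frac{C\varepsilon}{t^2}.\tag{C5}$$

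**Step 4: a complex zero lies close to the dip.** Suppose that no $c,\varepsilon_0$ make Eq. (3) true. Then there are rules with $\varepsilon_n\to0$ and $\xi_n\sqrt{\varepsilon_n}\to0$. Put $\kappa_n=\min(1/\xi_n,\kappa_0/4)$, so that $\kappa_n/\sqrt{\varepsilon_n}\to\infty$. The function $K$ is holomorphic for $|\operatorname{Im}p_1|<1/\xi_n$, and the identity $KG=1$ persists under continuation. So $D_n$ has no zero with $|q|<\kappa_n$.

By Montel's theorem, a subsequence of the $D_n$ converges locally uniformly in $|q|<\kappa_0$. The limit is not identically zero, by (C4) at $t=\kappa_0/4$. Let $N\ge0$ be its order of vanishing at 0. By Hurwitz's theorem, on a small fixed disc and for large $n$,

$$D_n(q)=Y_n(q)\prod_{i=1}^N(q-q_{n,i}),\qquad |q_{n,i}|\ge\kappa_n,$$

where $Y_n$ converges uniformly to a function without zeros.

Take $t_n=(\kappa_n\sqrt{\varepsilon_n})^{1/2}$. Since $t_n/\kappa_n\to0$, the factorization gives $D_n(0)/D_n(t_n)\to1$. Since $t_n/\sqrt{\varepsilon_n}\to\infty$, Eq. (C5) gives $D_n(0)/D_n(t_n)\to0$. This is a contradiction. ∎

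*Proof of Proposition 2.* We first show that, for $m>0$ and $0<\lambda\le1$,

$$G(p)\ge\lambda\ \text{ for all real }p\quad\Longrightarrow\quad\xi\le C/\sqrt\lambda .\tag{C6}$$

The Hermitian part of $G(p+i\kappa e_1)$ is $\frac12[G(p+i\kappa e_1)+G(p-i\kappa e_1)]$. By Lemma 5(d), it differs from $G(p)$ by $O(\kappa^2)$. It is therefore at least $\lambda/2$ for $|\kappa|\le c\sqrt\lambda$, and $\|K\|\le2/\lambda$ in this strip. Shifting the contour gives $\|K_x\|\le2\lambda^{-1}e^{-c\sqrt\lambda\,|x_1|}$. The same holds in every direction, which proves (C6).

(a) By Lemma 5(a), we may take $\lambda=c/b$.

(b) The noise gives $G\ge s$. Also $\sigma_j^2=(1-s)\rho_j^2$, so by Lemma 1

$$\delta=\frac12\sum_{j\le k}\log\Big(1+\frac{s\rho_j^2}{1-\rho_j^2}\Big)\le Cs .$$

(c) For $f=b^{-d}\mathbf 1_{\mathcal V}$ we have $\|f\|^2\le b^{2-d}/m^2$. The plane wave $u(y)=e^{ip\cdot y/b}$ satisfies $|\langle u,f\rangle|\ge(2/\pi)^d$ and $\mathcal D_p(u)\le Cb^{d-2}$. After normalization, (B2) gives $G\ge c$. ∎

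## Appendix D: Block spins

We use two known inequalities.

* *Half-spaces are most informative* [14]. Let $X,X'$ be standard Gaussian vectors with $\operatorname{Cov}(X,X')=\rho\,\mathrm{Id}$, where $0\le\rho<1$. Among two-valued functions of $X$ with a given mean, a half-space maximizes the mutual information with $X'$.
* *Gaussian decoupling* [15]. Let $X_1,\dots,X_n$ be jointly Gaussian centred vectors whose joint covariance matrix is at most $\Gamma$ times its block diagonal. Then $\mathbb E\prod_iF_i(X_i)\le\prod_i\big(\mathbb EF_i(X_i)^\Gamma\big)^{1/\Gamma}$ for all measurable $F_i\ge0$.

The alternating configuration is a traditional source of RG pathologies [1]. We use it through the known principle that a spectral density vanishing at the origin makes a Gaussian field very unlikely to keep one sign [16].

*Proof of Proposition 3.*

**Step 1: the maximizer.** Put $X_j=\psi_j$. Represent the randomness of the rule by one more Gaussian coordinate, with $\rho_j=0$. Then $h$ is a mean-zero $\pm1$-valued function of $X$. The environment informs on $X$ only through the standard Gaussian vector $Y_j=P_{\mathcal E}\psi_j/\rho_j$, where $Y_j$ is an independent dummy if $\rho_j=0$. We have $\operatorname{Cov}(X,Y)=\operatorname{diag}(\rho_j)$.

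Realize this joint law as a Markov chain $X\to X'\to Y$, with correlation $\rho_1$ in every coordinate in the first step, and $\rho_j/\rho_1$ in the second. Put

$$a'=\mathbb E[h|X'],\qquad a=\mathbb E[h|Y]=\mathbb E[a'|Y],$$

$$\Phi(s)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big].$$

Then $I(h:\mathcal E)=\mathbb E\Phi(a)$. Let $I_*$ be the RSMI of $\operatorname{sgn}\psi_1$. The half-space inequality gives $\mathbb E\Phi(a')\le I_*$. Since $\Phi''\ge1$, Jensen's inequality gives

$$\delta_*:=I_*-I(h:\mathcal E)\ \ge\ \tfrac12\big(\mathbb Ea'^2-\mathbb Ea^2\big)=\tfrac12\sum_\alpha\hat h_\alpha^2\Big(\rho_1^{2|\alpha|}-\prod_j\rho_j^{2\alpha_j}\Big)\ \ge0,\tag{D1}$$

where the $\hat h_\alpha$ are the orthonormal Hermite coefficients of $h$. Thus $\operatorname{sgn}\psi_1$ is a maximizer.

**Step 2: stability.** Put $\mathrm{err}=\min_\pm\mathbb P(h\ne\pm\operatorname{sgn}\psi_1)$. We claim that $\delta_*\to0$ implies $\mathrm{err}\to0$, along any sequence of rules and large block sizes.

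If $\alpha$ involves a coordinate other than the first, Lemma 2 bounds the bracket in (D1) below by $c\prod_j\rho_j^{2\alpha_j}$. Hence $a_1=\mathbb E[h|Y_1]$ satisfies $\mathbb E(a-a_1)^2\le C\delta_*$. By uniform continuity of $\Phi$, we get $\mathbb E\Phi(a_1)-I_*\to0$.

The function $w(x)=\mathbb E[h|X_1=x]$ is odd and bounded by 1. From any subsequence we can extract a further one along which $w\to w_\infty$ weak-$*$ in $L^\infty$, and $\rho_1\to\rho\in(0,1)$ by Lemma 1. Let $n_y$ be the normal density with mean $\rho y$ and variance $1-\rho^2$. Then, pointwise,

$$a_1(y)\to\int_0^\infty w_\infty(x)\,\big[n_y(x)-n_y(-x)\big]\,dx .$$

For $y>0$ the bracket is strictly positive. Unless $w_\infty=\pm\operatorname{sgn}$, the limit is therefore strictly smaller in absolute value than for $\operatorname{sgn}$, at every $y\ne0$. Since $\Phi$ is even and strictly increasing on $[0,1]$, that would contradict $\mathbb E\Phi(a_1)-I_*\to0$. So $w_\infty=\pm\operatorname{sgn}$, and

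$$\mathrm{err}=\tfrac12\big(1-|\mathbb E\,w(X_1)\operatorname{sgn}X_1|\big)\to0 .$$

This proves the claim. Applied to a constant sequence, it gives the uniqueness in (a). From now on we choose the sign of $h$ so that $\mathrm{err}=\mathbb P(h\ne\operatorname{sgn}\psi_1)$.

**Step 3: the checkerboard is very unlikely.** Write $(-1)^x=(-1)^{x_1+\dots+x_d}$, and let $\psi_{1,x}$ be the leading variate of block $x$. In a cube of $n$ blocks, let $\mathcal C_n$ be the event that $h_x=(-1)^x$ throughout, and put $Z=\sum_x(-1)^x\psi_{1,x}$. For $s>0$, the Cauchy–Schwarz inequality gives

$$\mathbb P(\mathcal C_n)^2\le\mathbb E\big[e^{sZ}\big]\ \mathbb E\big[\mathbf 1_{\mathcal C_n}e^{-sZ}\big].$$

The first factor is $\exp(s^2\operatorname{Var}Z/2)$. By Fejér's theorem and Lemma 5(b), $\operatorname{Var}Z/n\to G_{\boldsymbol\pi}(\psi_1)\le C/b$.

Since $m>0$, Lemma 5(a) gives a constant $\Gamma\ge1$ with $G_p(\eta)\le\Gamma\|\eta\|^2$ for all $p$ and $\eta$. By Parseval's identity, the fields in the blocks satisfy the hypothesis of Gaussian decoupling. Apply it to

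$$F_x=P\big((-1)^x\,\big|\,\phi_{\mathcal V+bx}\big)\,e^{-s(-1)^x\psi_{1,x}} .$$

By symmetry of the rule, and by splitting according to the sign of $\psi_1$,

$$\mathbb EF_x^\Gamma\le\mathbb E\big[\mathbf 1_{\{h=1\}}e^{-\Gamma s\psi_1}\big]\le s^{-1}+\sqrt{\mathrm{err}}\;e^{\Gamma^2s^2}.$$

Consequently

$$\limsup_{n\to\infty}\mathbb P(\mathcal C_n)^{1/n}\le e^{Cs^2/b}\Big(s^{-1}+\sqrt{\mathrm{err}}\;e^{\Gamma^2s^2}\Big)^{1/(2\Gamma)} .\tag{D2}$$

**Step 4: short-range couplings cannot account for this.** Fix $\ell$. By Lemma 5(c), $G_p(\psi_1)\ge c\,\omega(p)$. So the covariance matrix of $(\psi_{1,x})_{|x|_\infty\le\ell}$ has least eigenvalue bounded below uniformly in $b$, and it has unit diagonal. Every sign pattern of these variables therefore has probability at least some $2\gamma_\ell>0$, independent of $b$. Once $(2\ell+1)^d\,\mathrm{err}\le\gamma_\ell$, every pattern of the spins $h_x$ in this window has probability at least $\gamma_\ell$.

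Take any Hamiltonian as in Sec. V, and let $J=\sum_{S\ni0,\,\operatorname{diam}S>\ell}\|J_S\|_\infty$. The log-odds of $h_0$ given all other spins differ by at most $2J$ from a function $L_\ell$ of the other spins in the window. Averaging over the spins outside shows that the same is true of the log-odds given only the rest of the window. The latter are at most $\log(1/\gamma_\ell)$ in absolute value.

Hence $|L_\ell|\le\log(1/\gamma_\ell)+2J$, and the full log-odds are bounded by $\log(1/\gamma_\ell)+4J$. Every single-spin conditional probability is thus at least $\frac12\gamma_\ell e^{-4J}$. The chain rule, followed by the infimum over Hamiltonians, gives

$$\mathbb P(\mathcal C_n)^{1/n}\ge\tfrac12\gamma_\ell\,e^{-4J_{>\ell}} .\tag{D3}$$

For (b), compare (D2) and (D3) with $\mathrm{err}=0$ and $s=\sqrt b$. This gives $J_{>\ell}\ge(16\Gamma)^{-1}\log b-C_\ell$.

For (c), Step 2 gives $\mathrm{err}\to0$. For fixed $s$, the right side of (D2) then tends to $s^{-1/(2\Gamma)}$. Since $s$ is arbitrary, (D3) forces $J_{>\ell}\to\infty$. ∎
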